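\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Information Rates of Summaries Beyond Parametric Models:\\ A Universal Converse from the Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
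\maketitle

\begin{abstract}
How much information must a summary of $n$ observations carry if the posterior is to be recovered from it? In regular parametric models the known bounds match the Bayes information, about $\tfrac d2\log n$ nats. We show that in general the budget is controlled by how well the model can be learned from a \emph{much larger} sample. Our main result holds for every i.i.d.\ model, every prior and every randomized summary, with no smoothness, support or dimension condition. A summary with rate $R\le n$ and posterior distortion $\Delta$ can be turned into a density estimator whose median squared relative error, from any $N\ge n$ observations, is $O(\Delta/n+R/N)$. Consequently, a budget of $o(n)$ nats is impossible unless the model can be learned faster than $N^{-1/4}$. We prove matching upper bounds for density estimation under stationary Gaussian process priors with an arbitrary spectrum. Up to constants, and as long as it is polynomially smaller than $n$, the budget for distortion $\varepsilon$ is the entropy of the prior at radius $\sqrt{\varepsilon/n}$. This can exceed the Bayes information by a power of $n$. For observations in Gaussian noise we prove a dimension-free converse in terms of the posterior covariance. It holds for every prior, and it determines the budget up to universal constants for all log-concave priors.
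\end{abstract}

\section{Introduction}
\label{sec:intro}

In simulation-based inference, the data usually reach the posterior approximation only through a summary \citep{fearnhead2012,cranmer2020}. When the unknown is a function or a field, it is unclear how much such a summary has to keep. The comparison between summaries and field-level inference in cosmology is one instance \citep{nikolac2026}. \citet{bansal2026} gave the question a precise form. They charge a summary $S$ of a data set $Y$ its mutual information $I(Y;S)$, and define the intrinsic rate $R^\star(\varepsilon)$ as the least charge at which the expected KL error of the posterior is at most $\varepsilon$.

The basic lower bound is $R^\star(\varepsilon)\ge I(\theta;Y)-\varepsilon$. \citet{bansal2026} show that it gives the correct leading term in regular parametric models with a quadratic posterior chart. For other models they give quantization and small-ball bounds, both expressed through the law of the random posterior. That law is a distribution over distributions, and it is rarely accessible. What statisticians know about a model is its estimation rate or its metric entropy. Appendix~G of their paper leaves aside the transfer from these quantities to posterior compression, and points out that a direct transfer can fail.

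This leads to two questions:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Does the difficulty of estimating a model force a budget beyond the Bayes information?
\item What quantity gives the order of $R^\star(\varepsilon)$ for the priors of nonparametric inference?
\end{enumerate}

We answer the first question for all i.i.d.\ models. A summary of $n$ observations with rate $R\le n$ and distortion $\Delta$ acts like a sieve with $R$ parameters and squared bias $\Delta/n$: it yields a density estimator with typical squared error $O(\Delta/n+R/N)$ at \emph{every} larger sample size $N$ (Theorem~\ref{thm:main}). A lower bound for estimation from $N\gg n$ observations therefore becomes a lower bound for compressing $n$ of them. If the typical error is at least of order $N^{-\rho}$, the budget is at least of order $n^{1/(2\rho)-1}$ when $1/4\le\rho<1/2$, and of order $n\log n$ when $\rho<1/4$ (Corollary~\ref{cor:quarter}). The Bayes information in such models is usually only of order $n^{1-2\rho}$. The same theorem converts packings of the sampling model at radius $n^{-1/2}$ into lower bounds on the budget (Corollary~\ref{cor:packing}).

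For the second question, the quantity is the entropy of the prior at the \emph{root-$n$} radius $\sqrt{\varepsilon/n}$, however slowly the posterior contracts. We prove this for density estimation under stationary Gaussian process priors, with no assumption on eigenvalue decay (Theorem~\ref{thm:gp}). We also prove it for all log-concave priors observed in Gaussian noise (Corollary~\ref{cor:logconcave}). The latter rests on a second general converse, which charges a summary for every direction in which the posterior remains uncertain (Theorem~\ref{thm:spectral}).

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} presents the universal converse, and Section~\ref{sec:matching} gives the matching results. Complete proofs are in the appendices. Appendix~\ref{app:related} discusses earlier work and the origin of the tools we use.

\section{Posterior preservation and the learning curve}
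\label{sec:prelim}

All spaces are standard Borel, and logarithms are natural. A parameter $\theta\sim\pi$ generates data $Y$ with $I(\theta;Y)<\infty$. A summary $S$ is drawn from a kernel $q(ds\mid y)$. We write $\Pi_Y$ and $\Pi_S$ for the posteriors given $Y$ and given $S$.

\begin{definition}[Intrinsic rate; \citealp{bansal2026}]
The rate of a summary is $R=I(Y;S)$ and its distortion is $\Delta=\E\,\KL(\Pi_Y\Vert\Pi_S)$. The intrinsic rate is $R^\star(\varepsilon)=\inf\{R:\Delta\le\varepsilon\}$.
\end{definition}

We use the following facts from \citet{bansal2026}. For every summary and every reconstruction $Q_S$ of the posterior,
\begin{equation}
\label{eq:identity}
\Delta=I(\theta;Y\mid S)=I(\theta;Y)-I(\theta;S),\qquad \Delta\le\E\,\KL(\Pi_Y\Vert Q_S).
\end{equation}
In particular $R+\Delta\ge I(\theta;Y)$. The function $R^\star$ is convex, nonincreasing, and finite on $(0,\infty)$.

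In an \emph{i.i.d.\ model}, $X_1,X_2,\ldots$ are independent given $\theta$, with a jointly measurable density $p_\theta$ relative to a $\sigma$-finite measure $\mu$. The data are $Y=X^n$. We write $R_n^\star$ for the intrinsic rate and $I_n=I(\theta;X^n)$ for the Bayes information. An \emph{estimator from $N$ observations} is any nonnegative measurable function $\hat p(x)=\hat p(x;X^N)$. It may depend on the model and the prior.

\begin{definition}[Learning curve]
Let $X\sim p_\theta$ be a fresh observation. For $\eta\in(0,1)$ and $N\ge0$, let $r_N(\eta)$ be the infimum of all $\delta>0$ for which some estimator from $N$ observations satisfies
\[
\PP\Big(\big|\sqrt{\hat p(X)/p_\theta(X)}-1\big|\le\delta\Big)\ge\eta .
\]
The probability is over $\theta$, $X^N$ and $X$. We abbreviate $r_N=r_N(1/2)$.
\end{definition}

Thus $r_N$ is the best median relative error at a typical point, a quantile version of the Bayes risk in Hellinger distance. It is nonincreasing in $N$. The Bayes information is a cumulative prediction risk \citep{haussler1997}, so the basic lower bound sees the first $n$ terms of this curve.

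\begin{lemma}[The initial part of the curve]
\label{lem:initial}
In every i.i.d.\ model, $R+\Delta\ge I_n\ge\tfrac12\sum_{N=0}^{n-1}r_N^2$.
\end{lemma}

\section{When can a sample be compressed?}
\label{sec:main}

A summary sees only $n$ observations, so one might expect the curve beyond $N=n$ to be irrelevant. Our main result shows that this part of the curve constrains the summary as well.

\subsection{The main converse}

\begin{theorem}[Learning-curve converse]
\label{thm:main}
Let $\eta\in(0,1)$ and $\gamma>1/(1-\eta)$. There are a constant $C=C(\eta,\gamma)$ and a universal $c>0$ with the following property. For every i.i.d.\ model, every prior, all integers $n,m\ge1$, and every summary of $X^n$ with rate $R$ and distortion $\Delta$,
\begin{equation}
\label{eq:main}
r_{mn}(\eta)^2\le C\left(\frac{\Delta}{n}+\frac{e^{\gamma R/n}-1}{m}\right),
\end{equation}
and
\begin{equation}
\label{eq:cumulative}
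R+m\Delta\ge c\sum_{j=1}^n\log\big(1+m\,r_{n+(m-1)j}^2\big).
\end{equation}
\end{theorem}

When $R\le n$, inequality~\eqref{eq:main} reads $r_N(\eta)^2\lesssim\Delta/n+R/N$ for all $N\ge n$. When $mr_n^2\le1$, the right side of~\eqref{eq:cumulative} is comparable to a Riemann sum for $\sum_{n<N\le mn}r_N^2$. Hence $R+m\Delta$ must pay for the cumulative risk of $mn$ observations, although only $n$ were summarized.

\begin{proof}[Proof sketch]
By the chain rule, a typical observation $X_i$ accounts for $R/n$ of the rate and $\Delta/n$ of the distortion, conditionally on its predecessors. Suppress this conditioning. Small distortion means that $X_i$ is nearly independent of $\theta$ given $S$, so
\[
p_\theta(x)\,\PP(S\in ds\mid\theta,X_i=x)\approx p(x\mid s)\,\PP(S\in ds\mid\theta).
\]
The factor $p(x\mid s)$ does not involve $\theta$. Both laws of $S$ can be sampled without knowing $\theta$: run the summary on a fresh block of data, with or without planting $x$ in position $i$. Integrating the relation over any set of values $s$ therefore expresses $p_\theta(x)$ approximately as a ratio of two expectations, and $m$ fresh blocks estimate both.

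Integrating over all $s$ can give infinite variance, because a summary may occasionally record an observation almost exactly. We keep only those $s$ that raise the predictive density of $x$ by a factor of at most $L$. Numerator and denominator are truncated together, so the relation between them is preserved. The truncated terms have variance of order $LR/n$, and averaging divides it by $m$. The ratio is unstable only where its denominator is small, and Markov's inequality bounds the probability of such $x$ by about $R/(n\log L)$. Appendix~\ref{app:main} contains the full proof.
\end{proof}

\begin{corollary}[The $N^{-1/4}$ threshold]
\label{cor:quarter}
Fix an i.i.d.\ model, a prior, $\varepsilon>0$ and $\eta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $R_n^\star(\varepsilon)=o(n)$, then $r_N(\eta)=o(N^{-1/4})$.
\item Suppose $r_N(\eta)\gtrsim N^{-\rho}$ with $0<\rho<1/2$. If $\rho\ge1/4$, then $R_n^\star(\varepsilon)\gtrsim n^{1/(2\rho)-1}$. If $\rho<1/4$, then
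\[
R_n^\star(\varepsilon)\ge\big(1-\eta-o(1)\big)\Big(\frac1{2\rho}-2\Big)\,n\log n .
\]
\end{enumerate}
\end{corollary}

Past the threshold, a summary must spend a growing number of nats on each observation. Fano's inequality gives a companion statement in terms of metric entropy.

\begin{corollary}[Packings of the sampling model]
\label{cor:packing}
Let $\mu$ be a probability measure, and let the prior be uniform on $M$ densities with values in $[1/\Gamma,\Gamma]$. Suppose that, for some $\delta>0$ and all $\theta\ne\theta'$,
\[
\KL(p_\theta\Vert p_{\theta'})\le\Gamma\delta^2,\qquad \mu\{|p_\theta-p_{\theta'}|\ge\delta\}\ge1/\Gamma .
\]
There is $c=c(\Gamma)>0$ such that, if $\log M\ge\max\{3,4\Gamma n\delta^2\}$ and $\varepsilon\le cn\delta^2$, then
\[
R_n^\star(\varepsilon)\ge c\,n\log\Big(1+\frac{\log M}{n}\Big).
\]
\end{corollary}

With $\delta^2\asymp\varepsilon/n$, the Bayes information of this experiment is $O(\varepsilon)$. The budget is nevertheless at least of order $\min\{n,\log M\}$.

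\subsection{Remarks about Theorem~\ref{thm:main}}

\paragraph{Sharpness.} Corollary~\ref{cor:matern} attains every order in Corollary~\ref{cor:quarter}(ii). In part of the range it also attains the leading constant obtained as $\eta\downarrow0$. Thus~\eqref{eq:main} is false for $\gamma<1$.

\paragraph{Parametric models.} If $r_N^2\gtrsim d/N$, then~\eqref{eq:cumulative} gives $R+m\Delta\gtrsim d\log m$ for $2\le m\le n/d$. The later part of the curve contributes only a logarithm, which is consistent with the success of the Bayes-information bound in fixed dimension.

\paragraph{Why a quantile?} A summary can store all observations from a rare part of the sample space at little cost, even if the density there is hard to learn. For this reason the theorem is false for the mean Hellinger risk. Appendix~\ref{app:examples} gives an example.

\section{Prior entropy and the information rate}
\label{sec:matching}

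We now identify the budget for two large classes of priors. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of a nonzero prior covariance with finite trace. Define
\begin{equation}
\label{eq:waterfill}
\cH(\delta)=\frac12\sum_j\log_+\frac{\lambda_j}{\nu},\qquad\text{where }\nu\text{ solves }\sum_j\min\{\lambda_j,\nu\}=\delta,
\end{equation}
and set $\cH(\delta)=0$ for $\delta\ge\sum_j\lambda_j$. This is the rate needed to describe a Gaussian vector with that covariance to mean squared error $\delta$ \citep{kolmogorov1956}.

\subsection{Density estimation under Gaussian process priors}

For a bounded function $f$, let $p_f=e^f/\int e^f\,d\mu$. We take $\theta=f$ to be Gaussian, a standard prior for densities \citep{lenk1988,vaart2008}.

\begin{assumption}[Stationary prior]
\label{ass:gp}
A compact group acts continuously and transitively on a compact metric sample space, with invariant probability measure $\mu$. The process $f$ is centered, Gaussian, nonzero and continuous, and its law is invariant. It is normalized by $\int f\,d\mu=0$, and $\E\|f\|_\infty\le\Gamma$.
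\end{assumption}

Tori, spheres and hypercubes of any dimension are covered. The normalization does not change $p_f$. The eigenvalues $\lambda_j$ are those of the covariance operator on $L^2(\mu)$.

\begin{theorem}[Entropy at the root-$n$ radius]
\label{thm:gp}
Let Assumption~\ref{ass:gp} hold, and fix $\zeta\in(0,1)$. There are $c,C>0$, depending only on $\Gamma$ and $\zeta$, such that for all $n$ and all $1/n\le\varepsilon\le I_n/2$,
\[
c\,\min\big\{n^{1-\zeta},\ \cH(C\varepsilon/n)\big\}\ \le\ R_n^\star(\varepsilon)\ \le\ C\,\cH(c\varepsilon/n).
\]
The upper bound holds for all $\varepsilon>0$.
\end{theorem}

A summary must therefore carry as much information as a description of the log-density to accuracy $\sqrt{\varepsilon/n}$, even when the data determine it far less accurately. Each fine-scale coefficient has a posterior close to its prior, but there are so many of them that their updates cannot all be discarded. For polynomial spectra, Theorem~\ref{thm:main} also removes the cap $n^{1-\zeta}$.

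\begin{corollary}[Mat\'ern priors]
\label{cor:matern}
On the $D$-dimensional torus, let the eigenvalues be $(1+|k|^2)^{-\alpha-D/2}$ for $k\in\mathbb Z^D\setminus\{0\}$, where $\alpha>0$. Then $I_n\asymp n^{D/(2\alpha+D)}$, whereas for each fixed $\varepsilon>0$,
\[
R_n^\star(\varepsilon)\asymp
\begin{cases}
n^{D/(2\alpha)},&\alpha\ge D/2,\\
n\log n,&\alpha<D/2.
\end{cases}
\]
If $\alpha<D/2$ and $\alpha\le1$, then $R_n^\star(\varepsilon)=\big(\frac{D}{2\alpha}-1+o(1)\big)\,n\log n$.
\end{corollary}

For example, a log-density with Brownian regularity on the circle has Bayes information of order $\sqrt n$, but its posterior costs order $n$ nats to preserve.

\subsection{A converse that retains the posterior covariance}

Now let $Y=\theta+Z$ in $\R^d$, with independent standard Gaussian noise $Z$. This includes $n$ observations of any forward map $G(\vartheta)$ in $N(0,\sigma^2\Id)$ noise: pass to the sample mean and put $\theta=\sqrt n\,G(\vartheta)/\sigma$. In this setting there is a converse with explicit constants.

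\begin{theorem}[Posterior-covariance converse]
\label{thm:spectral}
Let the prior have a finite second moment, and put $\Sigma(y)=\Cov(\theta\mid Y=y)$. For every summary and every integer $m\ge1$,
\begin{equation}
\label{eq:spectral}
R+m\Delta\ \ge\ I(\theta;Y)+\frac12\,\E\log\det\big(\Id+(m-1)\Sigma(Y)\big)\ \ge\ I(\theta;\sqrt m\,\theta+Z).
\end{equation}
\end{theorem}

The last term is the Bayes information of $m$ replicates of the whole experiment. The basic bound $R+\Delta\ge I(\theta;Y)$ is the case $m=1$. The middle term can be exponentially larger than the last (Appendix~\ref{app:examples}).

\begin{proof}[Proof sketch]
Draw $m$ independent samples from the posterior. Together they carry at most $R+m\Delta$ nats about $Y$. Conditionally on these samples, $Y$ is log-concave for \emph{every} prior, and its potential has Hessian $\Id+(m-1)\Sigma(y)$. The inverse logarithmic Sobolev inequality of \citet{artstein2012} then bounds its entropy from above. See Appendix~\ref{app:gaussian}.
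\end{proof}

\begin{corollary}[Log-concave priors]
\label{cor:logconcave}
There are universal $c,C>0$ such that, in every dimension and for every log-concave law of $\theta$,
\[
c\,\cH(C\varepsilon)\le R^\star(\varepsilon)\le C\,\cH(c\varepsilon)\qquad\text{for }0<\varepsilon\le I(\theta;Y)/2,
\]
where $\cH$ is computed from $\Cov(\theta)$.
\end{corollary}

With the scaling $\theta=\sqrt n\,\vartheta$, this is again the entropy of the prior covariance at radius $\sqrt{\varepsilon/n}$.

\section{Limitations and Conclusion}

\paragraph{Limitations.} Theorem~\ref{thm:main} uses conditional independence to replicate blocks of data, so it does not cover a single long time series. Bounds obtained from repeated sampling are not tight for every prior, as the sparse example in Appendix~\ref{app:examples} shows. Apart from the last statement of Corollary~\ref{cor:matern}, our matching results determine orders and leave the leading constants open.

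\paragraph{Conclusion.} Preserving a posterior can cost far more than the information the data contain about the parameter. In every i.i.d.\ model, a cheap and accurate summary of $n$ observations implies accurate estimation from much larger samples. For the Gaussian process and log-concave priors considered here, the resulting cost is the prior entropy at the root-$n$ radius. When the typical estimation error is not $o(N^{-1/4})$, no summary architecture can keep the posterior error bounded with a sublinear budget.

\appendix
\section*{Appendix guide}
Appendix~\ref{app:main} proves the universal converse and its corollaries. Appendix~\ref{app:tools} gives two tools, which are applied to Gaussian process priors in Appendix~\ref{app:gp} and to Gaussian noise in Appendix~\ref{app:gaussian}. Examples and related work follow in Appendices~\ref{app:examples} and~\ref{app:related}.

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:main}}
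\label{app:main}

We repeatedly use the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\Vert Q)$.

\begin{proof}[Proof of Lemma~\ref{lem:initial}]
Let $g_N$ be the predictive density given $X^N$. By the chain rule,
\[
I_n=\sum_{N<n}\E\,\KL(p_\theta\Vert g_N)\ge\sum_{N<n}\E\Big(\sqrt{g_N(X)/p_\theta(X)}-1\Big)^2 .
\]
For $0<\delta<r_N$, the variable being squared exceeds $\delta$ in absolute value with probability at least $1/2$. Each term is therefore at least $r_N^2/2$.
\end{proof}

\subsection{An estimator built from the summary}

We may assume $R<\infty$. Put
\[
R_i=I(X_i;S\mid X^{i-1}),\qquad \Delta_i=I(\theta;X_i\mid X^{i-1},S).
\]
The chain rule and~\eqref{eq:identity} give $\sum_iR_i=R$ and $\sum_i\Delta_i=\Delta$. Define
\[
\phi(u)=u\log u-u+1,\qquad \chi(u)=\phi(u)/u=\log u-1+1/u .
\]
The function $\phi$ is convex and nonnegative, with $\phi(0)=\phi(e)=1$. The function $\chi$ increases on $[1,\infty)$.

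\begin{lemma}[Variance after truncation]
\label{lem:truncate}
Let $H\ge0$ be a random variable, let $L\ge e$, and put $V=H\mathbf 1\{H\le L\}$. Then $\Var(V)/\E V\le7L\,\E\phi(H)$, with the convention $0/0=0$.
\end{lemma}
\begin{proof}
Since $\phi(0)\le\phi(u)$ for $u\ge e$, we have $\phi(V)\le\phi(H)$. On $(0,L]$ we have $\phi''\ge1/L$, so $(u-1)^2\le2L\phi(u)$ on $[0,L]$. Hence $\Var(V)\le\E(V-1)^2\le2L\,\E\phi(H)$, which suffices when $\E V\ge1/2$. If $\E V<1/2$, Jensen's inequality gives $\E\phi(H)\ge\phi(\E V)\ge\phi(1/2)>1/7$. In that case we use $\Var(V)\le\E V^2\le L\,\E V$.
\end{proof}

\begin{lemma}[Truncated ratio estimator]
\label{lem:estimator}
Fix $i\le n$, $m\ge1$, $L\ge e$ and $\tau\in(0,1)$. There is an estimator from $N_i=i-1+m(n-i+1)$ observations such that, for all $\delta>0$,
\begin{equation}
\label{eq:estimator}
\PP\Big(\big|\sqrt{\hat p(X)/p_\theta(X)}-1\big|>\delta\Big)
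\le\frac{R_i}{(1-\tau)\chi(L)}+\frac{3}{\tau\delta^2}\Big(\Delta_i+\frac{8LR_i}{m}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We first express $p_\theta$ approximately as a ratio, then estimate its two parts, and finally divide.

\emph{The ratio.} Write $W=X^{i-1}$, and let $g(x)$ be the density of $X_i$ given $W$. Since $R_i<\infty$, the law of $X_i$ given $W$ and $S=s$ has a density $g(x)h(x,s)$, with $h$ jointly measurable. Both $g$ and $h$ depend on $W$ but not on $\theta$, and
\begin{equation}
\label{eq:Ri}
R_i=\E\int g(x)\,\phi(h(x,S))\,\mu(dx).
\end{equation}
For $u>L$ we have $u\le\phi(u)/\chi(L)$. Since also $\chi(L)\ge1/L$,
\begin{equation}
\label{eq:tail}
\omega:=\PP\big(h(X_i,S)>L\big)=\E\int g(x)h(x,S)\mathbf 1\{h(x,S)>L\}\,\mu(dx)\le\frac{R_i}{\chi(L)}\le LR_i .
\end{equation}

Now condition on $(\theta,W)$. Let $K(ds\mid x)$ be the law of the summary of $(W,x,X_{i+1},\ldots,X_n)$, and let $\bar K(ds)=\int K(ds\mid x)p_\theta(x)\mu(dx)$. Consider the probability measures
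\[
P(dx,ds)=p_\theta(x)\,\mu(dx)\,K(ds\mid x),\qquad
Q(dx,ds)=\bar K(ds)\,g(x)h(x,s)\,\mu(dx).
\]
They have the same marginal $\bar K$ in $s$. Given $s$, the first is the law of $X_i$ given $(\theta,W,S)$, and the second is its law given $(W,S)$. Thus $\E\,\KL(P\Vert Q)=\Delta_i$. Define
\[
A(x)=\int h(x,s)\mathbf 1\{h(x,s)\le L\}\,\bar K(ds),\qquad
B(x)=\int\mathbf 1\{h(x,s)\le L\}\,K(ds\mid x).
\]
Restricting $P$ and $Q$ to $\{h\le L\}$ and integrating out $s$ gives the densities $p_\theta B$ and $gA$. Neither operation increases the Hellinger distance, so
\begin{equation}
\label{eq:bias}
\E\int\big(\sqrt{gA}-\sqrt{p_\theta B}\big)^2d\mu\le\Delta_i .
\end{equation}
Moreover, $\E\int p_\theta(1-B)\,d\mu=\omega$.

\emph{Estimating the two parts.} Split the $N_i$ observations into $W$ and $m$ blocks $(X_i^{(b)},\ldots,X_n^{(b)})$. Set
\begin{align*}
\hat A(x)&=\frac1m\sum_{b=1}^m\int h(x,s)\mathbf 1\{h(x,s)\le L\}\;q\big(ds\mid W,X_i^{(b)},X_{i+1}^{(b)},\ldots,X_n^{(b)}\big),\\
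\hat B(x)&=\frac1m\sum_{b=1}^m\int\mathbf 1\{h(x,s)\le L\}\;q\big(ds\mid W,x,X_{i+1}^{(b)},\ldots,X_n^{(b)}\big).
\end{align*}
These are functions of the observations alone. Given $(\theta,W)$, each is an average of $m$ independent terms, with means $A(x)$ and $B(x)$ respectively.

A nonnegative variable $U$ satisfies $\E(\sqrt U-\sqrt{\E U})^2\le\Var(U)/\E U$. Each term of $\hat A(x)$ is a conditional expectation of $h(x,S)\mathbf 1\{h(x,S)\le L\}$ with $S\sim\bar K$, so its variance is at most that of this variable. Lemma~\ref{lem:truncate} gives
\[
\E\Big[\big(\sqrt{\hat A(x)}-\sqrt{A(x)}\big)^2\,\Big|\,\theta,W\Big]\le\frac{7L}{m}\int\phi(h(x,s))\,\bar K(ds).
\]
Each term of $\hat B(x)$ lies in $[0,1]$, so its variance is at most $B(x)(1-B(x))$. We integrate these bounds against $g$ and $p_\theta$ respectively. Since $\bar K$ is the law of $S$ given $(\theta,W)$, equations~\eqref{eq:Ri} and~\eqref{eq:tail} yield
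\begin{equation}
\label{eq:variance}
\E\int g\big(\sqrt{\hat A}-\sqrt A\big)^2d\mu\le\frac{7LR_i}{m},\qquad
\E\int p_\theta\big(\sqrt{\hat B}-\sqrt B\big)^2d\mu\le\frac\omega m\le\frac{LR_i}{m}.
\end{equation}

\emph{Division.} Define
\[
\hat p=\frac{g\hat A}{\max\{\hat B,\tau\}},\qquad G=\{x:B(x)\ge\tau\}.
\]
On $G$, replacing $\hat B$ by $\max\{\hat B,\tau\}$ does not increase $|\sqrt{\hat B}-\sqrt B|$. Therefore, on $G$,
\[
\sqrt\tau\,\big|\sqrt{\hat p}-\sqrt{p_\theta}\big|
\le\sqrt g\,\big|\sqrt{\hat A}-\sqrt A\big|+\big|\sqrt{gA}-\sqrt{p_\theta B}\big|+\sqrt{p_\theta}\,\big|\sqrt B-\sqrt{\hat B}\big| .
\]
Squaring and using~\eqref{eq:bias} and~\eqref{eq:variance}, we obtain
\[
\E\Big[\mathbf 1\{X\in G\}\Big(\sqrt{\hat p(X)/p_\theta(X)}-1\Big)^2\Big]\le\frac3\tau\Big(\Delta_i+\frac{8LR_i}{m}\Big).
\]
Markov's inequality gives the second term of~\eqref{eq:estimator}. The first term bounds $\PP(X\notin G)=\PP(1-B(X)>1-\tau)\le\omega/(1-\tau)$.
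\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Choose $\gamma_0$ with $1/(1-\eta)<\gamma_0<\gamma$. Then choose $\tau\in(0,1)$ so small that
\[
\kappa:=1-\eta-\frac1{\gamma_0(1-\tau)}>0 .
\]
Let $(\bar R,\bar\Delta)$ be the average of the pairs $(R_i,\Delta_i)$ over a nonempty set $\mathcal I$ of indices, and let $N=\max_{i\in\mathcal I}N_i$. Take $L=e^{1+\gamma_0\bar R}$, so that $\chi(L)\ge\gamma_0\bar R$.

The right side of~\eqref{eq:estimator} is linear in $(R_i,\Delta_i)$. For each $\delta$, some $i\in\mathcal I$ therefore does at least as well as the average pair. If $\delta^2>3(\bar\Delta+8L\bar R/m)/(\tau\kappa)$, the failure probability for this $i$ is at most $1/(\gamma_0(1-\tau))+\kappa=1-\eta$. Finally,
\[
(\gamma-\gamma_0)\,\bar R\,e^{\gamma_0\bar R}\le e^{\gamma\bar R}-e^{\gamma_0\bar R}\le e^{\gamma\bar R}-1 .
\]
We conclude that, for some $C=C(\eta,\gamma)\ge1$,
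\begin{equation}
\label{eq:average}
r_N(\eta)^2\le C\Big(\bar\Delta+\frac{e^{\gamma\bar R}-1}{m}\Big).
\end{equation}
Taking $\mathcal I=\{1,\ldots,n\}$ gives $N=mn$ and proves~\eqref{eq:main}.

For~\eqref{eq:cumulative}, apply~\eqref{eq:average} with $\mathcal I=\{i\}$, $\eta=1/2$ and $\gamma=3$. For $x,y\ge0$ we have $\log(1+x+Cy)\le x+C\log(1+y)$, so
\[
\log(1+mr_{N_i}^2)\le Cm\Delta_i+3CR_i .
\]
Sum over $i$, and note that $N_i=n+(m-1)j$ for $j=n-i+1$.
\end{proof}

\subsection{Consequences}

Taking the infimum over summaries shows that~\eqref{eq:main} holds with $(R,\Delta)$ replaced by $(R_n^\star(\varepsilon),\varepsilon)$.

\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
For (i), fix $a>0$ and put $n=\lfloor\sqrt N/a\rfloor$ and $m=\lfloor a\sqrt N\rfloor$. Then $mn\le N$, and~\eqref{eq:main} gives $\limsup_N\sqrt N\,r_N(\eta)^2\le Ca\varepsilon$. Let $a\downarrow0$.

For (ii), put $m=\lfloor an^{1/(2\rho)-1}\rfloor$. If $a>0$ is small enough, then $r_{mn}(\eta)^2\ge2C\varepsilon/n$ for large $n$. Hence~\eqref{eq:main} gives
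\[
R_n^\star(\varepsilon)\ge\frac n\gamma\log\Big(1+\frac{m\varepsilon}{n}\Big),\qquad\frac mn\asymp n^{1/(2\rho)-2}.
\]
This proves both claims, the second on letting $\gamma\downarrow1/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:packing}]
Put $\eta=1-1/(4\Gamma^2)$, $m=\lfloor\log M/(4\Gamma n\delta^2)\rfloor\ge1$ and $N=mn$. The hypotheses imply $\delta\le\Gamma$. We claim that $r_N(\eta)\ge\delta/(8\Gamma)$.

Otherwise some estimator has $|\hat p(X)-p_\theta(X)|<\delta/2$ with probability at least $\eta$. Since $p_\theta\ge1/\Gamma$, this gives $\E\,\mu\{|\hat p-p_\theta|\ge\delta/2\}\le1/(4\Gamma)$. With probability at least $1/2$, that set has measure less than $1/(2\Gamma)$. At most one of the $M$ densities can have this property, so $\theta$ can be identified with probability at least $1/2$. Fano's inequality gives $I(\theta;X^N)\ge\frac12\log M-\log2>\frac14\log M$. This contradicts $I(\theta;X^N)\le N\Gamma\delta^2\le\frac14\log M$, and proves the claim.

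Apply~\eqref{eq:main} with $\gamma=8\Gamma^2$. For $\varepsilon\le cn\delta^2$ with $c$ small, it yields $e^{\gamma R_n^\star(\varepsilon)/n}-1\ge c'm\delta^2\ge c'\log M/(8\Gamma n)$, where $c'=c'(\Gamma)\in(0,1]$. Finish with $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$.
\end{proof}

\section{Foundations for the matching bounds}
\label{app:tools}

\begin{lemma}[Summaries from a surrogate model]
\label{lem:surrogate}
Let $P_\theta$ be the law of $Y$ given $\theta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\mathsf P$ be the law of $(\theta,Y,S)$. If $\theta$ and $Y$ are independent given $S$ under another law $\mathsf Q$, then $\Delta\le\KL(\mathsf P\Vert\mathsf Q)$.
\item Let $Q_\theta$ have density proportional to $\exp\{\sum_{j\in J}\xi_j(\theta)T_j(y)\}$ relative to a fixed measure, with $J$ finite. Let $S_j=T_j(Y)+N(0,\sigma_j^2)$, with independent noises. Then
\begin{align*}
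\Delta&\le\E\,\KL(P_\theta\Vert Q_\theta)+\frac12\sum_{j\in J}\sigma_j^2\,\E\xi_j^2,\\
R&\le I(\theta;Y)+\frac12\sum_{j\in J}\log\Big(1+\frac{\E\Var(T_j\mid\theta)}{\sigma_j^2}\Big).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the chain rule and~\eqref{eq:identity} give $\KL(\mathsf P\Vert\mathsf Q)\ge\E\,\KL(\Pi_Y\Vert\mathsf Q_{\theta\mid S})\ge\Delta$.

For (ii), define $\mathsf Q$ by $\theta\sim\pi$, $Y\sim Q_\theta$, and $S_j\sim N(T_j(Y)+\sigma_j^2\xi_j,\sigma_j^2)$ independently. The identity
\[
\xi_jT_j-\frac{(s_j-T_j-\sigma_j^2\xi_j)^2}{2\sigma_j^2}
=\xi_js_j-\frac{\sigma_j^2\xi_j^2}{2}-\frac{(s_j-T_j)^2}{2\sigma_j^2}
\]
shows that the joint density factors into a function of $(\theta,s)$ and a function of $(y,s)$. Part (i) applies, and $\KL(\mathsf P\Vert\mathsf Q)$ equals the stated distortion bound. For the rate, write $R=I(\theta;S)+I(Y;S\mid\theta)$. Bound the first term by $I(\theta;Y)$, and the second by the Gaussian maximum-entropy inequality and Jensen's inequality.
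\end{proof}

Define
\[
F(\beta)=\inf_S\{R+\beta\Delta\},\qquad
\ell(t)=\sum_j\log(1+t\lambda_j),\qquad
v(t)=\ell'(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j}.
\]
The function $F$ is nondecreasing, and $F(1)=I(\theta;Y)$ by~\eqref{eq:identity} and the constant summary. The function $\ell$ is concave and increases from $0$ to $\infty$, with $\ell(t)=o(t)$. In particular it is subadditive and $tv(t)\le\ell(t)$.

\begin{lemma}[From multipliers to tolerances]
\label{lem:transfer}
Fix $n\ge1$ and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $F(t/n)\le C\ell(t)$ for all $t\ge n$, then $R^\star(\varepsilon)\le2C\,\cH(\varepsilon/(Cn))$.
\item Let $c\in(0,1]$, $A\in(0,\infty]$ and $\varepsilon\le I(\theta;Y)/2$. Suppose $F(m)\ge c\ell(mn)$ for $m=1$, and for every integer $1\le m\le A/\varepsilon$ with $\ell(mn)\le A$. Then
\[
R^\star(\varepsilon)\ge\frac c4\min\big\{A,\ \cH(8\varepsilon/(cn))\big\}.
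\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $w(x)=x$ for $x\le1$ and $w(x)=1+\log x$ for $x>1$. Maximizing over $t$, with optimum $t=1/\nu$, shows that
\[
\cH(\delta)=\frac12\sup_{t\ge0}\Big\{\sum_jw(t\lambda_j)-t\delta\Big\}.
\]
Also $\log(1+x)\le w(x)\le2\log(1+x)$.

For (i), the hypothesis extends to $t<n$, because the constant summary gives $F(t/n)\le(t/n)F(1)\le C(t/n)\ell(n)\le C\ell(t)$. Convexity of $R^\star$ now gives
\[
R^\star(\varepsilon)=\sup_{t\ge0}\{F(t/n)-t\varepsilon/n\}\le2C\,\cH(\varepsilon/(Cn)).
\]

For (ii), put $\delta=8\varepsilon/(cn)$. By concavity, $\{t:\ell(t)\ge t\delta/2\}$ is an interval $[0,t_1]$, and $\cH(\delta)\le\sup_t\{\ell(t)-t\delta/2\}\le\ell(t_1)$. Choose $t\le t_1$ with $\ell(t)=\min\{A,\ell(t_1)\}$. If $t<n$, then $R^\star(\varepsilon)\ge F(1)/2\ge c\ell(t)/2$. Otherwise let $m=\lfloor t/n\rfloor$. Then $m\varepsilon\le ct\delta/8\le c\ell(t)/4\le A$ and $\ell(t)/2\le\ell(mn)\le A$. Hence $R^\star(\varepsilon)\ge F(m)-m\varepsilon\ge c\ell(t)/4$.
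\end{proof}

\section{Gaussian process priors}
\label{app:gp}

Constants in this appendix may depend on $\Gamma$. Write $f=\sum_j\xi_j\psi_j$, where the $\xi_j\sim N(0,\lambda_j)$ are independent. The $\psi_j$ are continuous, orthonormal in $L^2(\mu)$, and have integral zero. The Cameron--Martin norm is $\|\sum_ja_j\psi_j\|_{\mathbb H}^2=\sum_ja_j^2/\lambda_j$.

By stationarity, $v(0)=\E f(x)^2\le2(\E|f(x)|)^2\le2\Gamma^2$. Gaussian concentration then bounds $\E e^{4\|f\|_\infty}$ in terms of $\Gamma$. For bounded $f'$, Taylor's formula for the log-normalizer and the bound $p_g\le e^{2\|g\|_\infty}$ give
\begin{equation}
\label{eq:klbound}
\KL(p_f\Vert p_{f'})=\int_0^1(1-u)\Var_{p_{f+u(f'-f)}}(f'-f)\,du
\le\tfrac12e^{2\max\{\|f\|_\infty,\|f'\|_\infty\}}\|f-f'\|_2^2 .
\end{equation}
Suppose $f-f'$ is centered Gaussian and $\E e^{4\|f'\|_\infty}\le\E e^{4\|f\|_\infty}$. The Cauchy--Schwarz inequality and the bound $\E\|f-f'\|_2^4\le3(\E\|f-f'\|_2^2)^2$ yield
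\begin{equation}
\label{eq:meankl}
\E\,\KL(p_f\Vert p_{f'})\le C\,\E\|f-f'\|_2^2 .
\end{equation}
By Jensen's inequality, this applies when $f'$ is the conditional expectation of $f$ given variables that are jointly Gaussian with it.

\subsection{The learning curve}

\begin{lemma}[Typical error under a stationary prior]
\label{lem:gpcurve}
For every $\eta\in(0,1)$ there is $c=c(\Gamma,\eta)>0$ such that $r_N(\eta)^2\ge c\,v(N)$ for all $N\ge0$.
\end{lemma}
\begin{proof}
We find a shift of $f$ that moves $\log p_f(x)$ by order $\sqrt{v(N)}$ and costs a bounded amount of divergence.

The kernel $k(x,y)=\sum_j\lambda_j\psi_j(x)\psi_j(y)/(1+N\lambda_j)$ is continuous, positive semidefinite and invariant. Its diagonal is therefore constant, and equals $v(N)$. Fix $x$ and put $b=k(x,\cdot)/\sqrt{v(N)}$. Then
\[
\|b\|_{\mathbb H}^2+N\|b\|_2^2=1,\qquad \|b\|_\infty=b(x)=\sqrt{v(N)},\qquad\int b\,d\mu=0 .
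\]
Let $\mathsf P_u$ be the law of $(f+ub,X^N)$, where the observations are drawn from $p_f$. For $0\le u\le1$, the Cameron--Martin formula and~\eqref{eq:klbound} give
\[
\KL(\mathsf P_0\Vert\mathsf P_u)=\tfrac12u^2\|b\|_{\mathbb H}^2+N\,\E\,\KL(p_f\Vert p_{f-ub})\le C_0,
\]
with $C_0=C_0(\Gamma)$. Since $b(x)-b\ge0$, whenever $\|f+ub\|_\infty\le a$ we have
\begin{equation}
\label{eq:slope}
\frac{d}{du}\log p_{f+ub}(x)=\int\big(b(x)-b\big)\,p_{f+ub}\,d\mu\ge e^{-2a}\sqrt{v(N)} .
\end{equation}

Fix an estimator $\hat p$, a level $a>0$ and an integer $M\ge2$. Put $\delta=e^{-2a}\sqrt{v(N)}/(3M)$ and
\[
E_x=\big\{(f,X^N):\|f\|_\infty\le a,\ |\log\hat p(x)-\log p_f(x)|\le\delta\big\}.
\]
The events $\{(f+jb/M,X^N)\in E_x\}$, $j=1,\ldots,M$, are disjoint. Indeed, if two occurred, the segment joining the two shifted functions would have sup norm at most $a$, and~\eqref{eq:slope} would separate their log-densities at $x$ by $3\delta$. Thus $\mathsf P_{j/M}(E_x)\le1/M$ for some $j$. Data processing gives $\mathsf P_0(E_x)\le(C_0+\log2)/\log M$.

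This holds for every $x$, and $p_f\le e^{2a}$ on $\{\|f\|_\infty\le a\}$. Integrating over $x$,
\[
\PP\big(|\log\hat p(X)-\log p_f(X)|\le\delta\big)\le\frac\Gamma a+e^{2a}\,\frac{C_0+\log2}{\log M}.
\]
Choose $a$ and then $M$, in terms of $\Gamma$ and $\eta$ only, so that the right side is less than $\eta$ and $\delta\le1$. Since $|\sqrt z-1|\le\delta/4$ then implies $|\log z|\le\delta$, we obtain $r_N(\eta)\ge\delta/4$.
\end{proof}

\begin{lemma}[Bayes information]
\label{lem:gpinfo}
Under Assumption~\ref{ass:gp}, $c\,\ell(n)\le I_n\le C\ell(n)$.
\end{lemma}
\begin{proof}
Let $U=(\sqrt n\,\xi_j+Z_j)_j$ with independent standard normal $Z_j$, and let $f'=\E[f\mid U]$. Then $I(f;U)=\ell(n)/2$ and $\E\|f-f'\|_2^2=v(n)$. By~\eqref{eq:meankl},
\[
I_n\le I(f;U)+I(f;X^n\mid U)\le\tfrac12\ell(n)+n\,\E\,\KL(p_f\Vert p_{f'})\le\tfrac12\ell(n)+Cnv(n).
\]
This proves the upper bound. The lower bound follows from Lemmas~\ref{lem:initial} and~\ref{lem:gpcurve}, because $\sum_{N<n}v(N)\ge\ell(n)$.
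\end{proof}

\subsection{Proof of Theorem~\ref{thm:gp}}
\begin{proof}
We begin with achievability. Fix $t\ge n$, and put $J=\{j:t\lambda_j\ge1\}$ and $f'=\sum_{j\in J}\xi_j\psi_j$. Apply Lemma~\ref{lem:surrogate}(ii) with
\[
Q_\theta=p_{f'}^{\otimes n},\qquad T_j=\sum_{i\le n}\psi_j(X_i),\qquad\sigma_j^2=\frac{n}{t\lambda_j}.
\]
Stationarity gives $\E p_f(x)=1$, so $\E\Var(T_j\mid f)\le n$. Using~\eqref{eq:meankl} and Lemma~\ref{lem:gpinfo},
\[
R+\frac tn\Delta\le I_n+\frac12\ell(t)+C\sum_{j\notin J}t\lambda_j+\frac{|J|}2\le C'\ell(t).
\]
Lemma~\ref{lem:transfer}(i) gives the upper bound.

For the converse we use Lemma~\ref{lem:transfer}(ii) with $A=n^{1-\zeta}$. Since $\varepsilon\ge1/n$, it suffices to show that $F(m)\ge c\ell(mn)$ for $m=1$, and whenever $m\le n^2$ and $\ell(mn)\le n^{1-\zeta}$. For all $m\ge1$,
\begin{equation}
\label{eq:first}
F(m)\ge I_n\ge c\,\ell(n).
\end{equation}
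This settles $m=1$. It also settles the case $n^{\zeta/2}<2$, since then $m\le2^{4/\zeta}$ and $\ell(mn)\le m\ell(n)$.

In the remaining case, put $j_0=\lceil n^{1-\zeta}\rceil\le n^{1-\zeta/2}$ and $u_j=n+(m-1)j$. For $j_0\le j\le n$ we have $mj\le u_j\le mn$, and so
\[
m\,v(u_j)\le\frac{u_jv(u_j)}{j}\le\frac{\ell(mn)}{j}\le1 .
\]
Now apply~\eqref{eq:cumulative} and Lemma~\ref{lem:gpcurve}. Since $v=\ell'$ is decreasing,
\[
F(m)\ge c\sum_{j=j_0}^nm\,v(u_j)\ge c\,\{\ell(mn)-\ell(u_{j_0})\}.
\]
Subadditivity gives $\ell(u_{j_0})\le\ell(n)+\ell(mj_0)$. Because $mn\le n^3$, we have $mj_0\le(mn)^{1-\zeta/6}$. The function $x\mapsto\ell(e^x)$ is convex, so $\ell(mj_0)\le(1-\zeta/6)\ell(mn)+\ell(1)$. Therefore
\[
F(m)\ge c\,\Big\{\frac\zeta6\ell(mn)-2\ell(n)\Big\}.
\]
Adding a suitable multiple of~\eqref{eq:first} removes the negative term and completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:matern}}
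\begin{proof}
For every $0<\alpha'<\min\{\alpha,1\}$, the Fourier expansion gives $\E(f(x)-f(y))^2\le C|x-y|^{2\alpha'}$. In particular the process is continuous, and Assumption~\ref{ass:gp} holds. Since $\lambda_j\asymp j^{-1-2\alpha/D}$, for large $t$ and small $\delta$ we have
\[
\ell(t)\asymp t^{D/(2\alpha+D)},\qquad v(t)\asymp t^{-2\alpha/(2\alpha+D)},\qquad\cH(\delta)\asymp\delta^{-D/(2\alpha)} .
\]
Lemma~\ref{lem:gpinfo} gives the order of $I_n$. By Lemma~\ref{lem:gpcurve}, Corollary~\ref{cor:quarter}(ii) applies for every $\eta$ with $\rho=\alpha/(2\alpha+D)$, for which $1/(2\rho)-1=D/(2\alpha)$. This gives all the lower bounds, including the leading constant on letting $\eta\downarrow0$. Theorem~\ref{thm:gp} gives the upper bound for $\alpha\ge D/2$.

For $\alpha<D/2$, divide the torus into $M$ equal cubes. Let $S$ be the vector of cell counts, and let $f'$ be the cellwise average of $f$. Then $\|f'\|_\infty\le\|f\|_\infty$, and $S$ is sufficient for the model $p_{f'}^{\otimes n}$. Lemma~\ref{lem:surrogate}(i) and~\eqref{eq:meankl} give $\Delta\le CnM^{-2\alpha'/D}$. This is at most $\varepsilon$ for some $M\asymp n^{D/(2\alpha')}$. The rate is at most
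\[
\log\binom{n+M}{n}\le n\log\big(e(1+M/n)\big)=\Big(\frac{D}{2\alpha'}-1+o(1)\Big)n\log n .
\]
Let $\alpha'\uparrow\min\{\alpha,1\}$.
\end{proof}

\section{Observations in Gaussian noise}
\label{app:gaussian}

Here $h$ denotes differential entropy. We use two published results.

\emph{Inverse logarithmic Sobolev inequality} \citep[Theorem~1]{artstein2012}. Let $U$ have density $e^{-\Psi}$ on $\R^d$, with $\Psi$ convex and $C^2$. If $\Psi(U)$ and $\log\det\nabla^2\Psi(U)$ are integrable, then
\begin{equation}
\label{eq:invlsi}
h(U)\le\frac d2\log(2\pi e)-\frac12\,\E\log\det\nabla^2\Psi(U).
\end{equation}

\emph{Bounded isotropic constants} \citep[Theorem~1.2 and Eq.~(6)]{klartag2025}. There is a universal $C_1$ such that every $U$ with a log-concave density on $\R^k$ satisfies
\begin{equation}
\label{eq:slicing}
h(U)\ge\frac12\log\det\big(2\pi e\Cov(U)\big)-C_1k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
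Given $(Y,S)$, draw $\theta^{(1)},\ldots,\theta^{(m)}$ independently from $\Pi_Y$, and write $\Theta$ for this list. Then
\begin{equation}
\label{eq:draws}
I(Y;\Theta)\le I(Y;S)+I(Y;\Theta\mid S)\le R+\E\,\KL\big(\Pi_Y^{\otimes m}\big\Vert\Pi_S^{\otimes m}\big)=R+m\Delta .
\end{equation}

We next identify the law of $Y$ given $\Theta$. The function
\[
\Lambda(y)=\log\int e^{\langle\theta,y\rangle-|\theta|^2/2}\,\pi(d\theta)
\]
is finite and smooth, with $\nabla^2\Lambda=\Sigma$. The density of $Y$ is proportional to $e^{\Lambda(y)-|y|^2/2}$, and $d\Pi_y/d\pi=e^{\langle\theta,y\rangle-|\theta|^2/2-\Lambda(y)}$. Given $\Theta$, the density of $Y$ is therefore $e^{-\Psi}$ with
\[
\Psi(y)=\frac{|y|^2}2+(m-1)\Lambda(y)-\sum_{b=1}^m\langle\theta^{(b)},y\rangle+\text{const},\qquad
\nabla^2\Psi=\Id+(m-1)\Sigma .
\]

This density is strongly log-concave, so it has finite entropy and moments of all orders. To check the remaining integrability condition, apply Jensen's inequality twice:
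\[
\exp\Big\{\tfrac12\E_{\Pi_y}|\theta-y|^2\Big\}\le\E_{\Pi_y}e^{|\theta-y|^2/2}
=\Big(\E_\pi e^{-|\theta-y|^2/2}\Big)^{-1}\le\exp\Big\{\tfrac12\E_\pi|\theta-y|^2\Big\}.
\]
Thus $\tr\Sigma(y)$ grows at most quadratically, and~\eqref{eq:invlsi} applies. Averaging it over $\Theta$ gives
\[
h(Y\mid\Theta)\le h(Z)-\tfrac12\,\E\log\det\big(\Id+(m-1)\Sigma(Y)\big).
\]
Since $I(Y;\Theta)=h(Y)-h(Y\mid\Theta)$ and $h(Y)-h(Z)=I(\theta;Y)$, the first inequality in~\eqref{eq:spectral} follows from~\eqref{eq:draws}.

For the second, let $Y'=\sqrt{m-1}\,\theta+Z'$ with independent standard Gaussian noise. Sufficiency gives
\[
I(\theta;\sqrt m\,\theta+Z)=I(\theta;Y,Y')=I(\theta;Y)+I(\theta;Y'\mid Y).
\]
Given $Y$, the covariance of $Y'$ is $\Id+(m-1)\Sigma(Y)$. The Gaussian maximum-entropy inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
Center $\theta$ and work in an eigenbasis of its covariance. Coordinates with zero variance vanish and play no role in the bounds below.

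For the upper bound, fix $t\ge1$ and let $J=\{j:t\lambda_j\ge1\}$. Write $\theta_J$ for the projection of $\theta$ onto these coordinates. Apply Lemma~\ref{lem:surrogate}(ii) with $Q_\theta=N(\theta_J,\Id)$, $T_j=Y_j$ and $\sigma_j^2=1/(t\lambda_j)$. Since $I(\theta;Y)\le\ell(1)/2$,
\[
F(t)\le\tfrac12\ell(1)+\tfrac12\ell(t)+\tfrac12\sum_j\min\{1,t\lambda_j\}\le2\ell(t).
\]
Now use Lemma~\ref{lem:transfer}(i) with $n=1$.

For the lower bound, define
\[
a_j=\tfrac12\log(2\pi e\lambda_j)-h(\theta_j\mid\theta_1,\ldots,\theta_{j-1})\ge0 .
\]
Marginals of a log-concave law are log-concave, so~\eqref{eq:slicing} gives $\sum_{j\le k}a_j\le C_1k$ for every $k$. By Jensen's inequality, $\sum_{j\le k}e^{-2a_j}\ge ke^{-2C_1}$. The chain rule and the scalar conditional entropy power inequality give
\begin{align*}
I(\theta;\sqrt m\,\theta+Z)&\ge\sum_jI\big(\theta_j;\sqrt m\,\theta_j+Z_j\mid\theta_1,\ldots,\theta_{j-1}\big)
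\ge\frac12\sum_j\log\big(1+m\lambda_je^{-2a_j}\big)\\
&\ge\frac12\sum_je^{-2a_j}\log(1+m\lambda_j)\ge\frac12e^{-2C_1}\ell(m).
\end{align*}
The last step is summation by parts, using that $\log(1+m\lambda_j)$ is nonincreasing in $j$. Theorem~\ref{thm:spectral} now gives $F(m)\ge c\ell(m)$ for all integers $m\ge1$. Apply Lemma~\ref{lem:transfer}(ii) with $n=1$ and $A=\infty$.
\end{proof}

\section{Examples delimiting the converses}
\label{app:examples}

\paragraph{The mean risk cannot replace a quantile.}
Let $\theta$ be uniform on $\{0,1\}^{n^2}$. With probability $n^{-1/2}$ an observation is a pair $(j,\theta_j)$ with $j$ uniform, and otherwise it is blank. The list of nonblank observations has $\Delta=0$ and $R=O(\sqrt n\log n)$. With $m=n$, the right side of~\eqref{eq:main} is $O(n^{-3/2}\log n)$. However, $N=n^2$ observations reveal at most $n^{3/2}$ of the $n^2$ bits on average. Every estimator therefore has mean squared Hellinger error at least of order $n^{-1/2}$.

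\paragraph{A sparse prior with a large budget.}
Let $Y=\theta+Z$, with $\theta$ uniform on the standard basis of $\R^d$. Then $I(\theta;Y)\le1/2$, and any number of replicates carries at most $\log d$ nats. Let $w$ be the vector of posterior probabilities. Since $\Sigma(Y)=\operatorname{diag}(w)-ww^\top$, we have $\tr\Sigma(Y)=1-|w|^2$ and $\tr\Sigma(Y)^2\le|w|^2$. The mean of $|w|^2$ is the expected posterior probability of the true coordinate, so
\[
\E|w|^2\le\E\frac{e^{1+Z_1}}{\sum_{j\ge2}e^{Z_j}}\le\frac{e^2}{d-1}.
\]
Use Theorem~\ref{thm:spectral} with $m=k+1$, together with $\log(1+x)\ge x-x^2/2$:
\[
R^\star(\varepsilon)\ge\frac k2\Big(1-\frac{e^2}{d-1}\Big)-\frac{e^2k^2}{4(d-1)}-(k+1)\varepsilon .
\]
Taking $k$ to be a small multiple of $d$ gives $R^\star(\varepsilon)\gtrsim d$ as $d\to\infty$, for every fixed $\varepsilon<1/2$. The budget is exponential in the entropy of the parameter.

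\section{Related work and connections}
\label{app:related}

\paragraph{Information budgets for summaries.}
The closest work is \citet{bansal2026}, from which we take the problem and the identities~\eqref{eq:identity}. Their frontier is the information bottleneck of \citet{tishby2000}, written in terms of posterior error. Their explicit growth rates concern regular parametric models, as do the memory bounds of \citet{hayashi2018} for approximate sufficient statistics. \citet{haussler1997} and \citet{yang1999} relate the Bayes information to metric entropy at the estimation radius. Theorem~\ref{thm:main} reaches the smaller radius $n^{-1/2}$. We know of no earlier bound that connects posterior compression to estimation from a larger sample for arbitrary models and priors.

\paragraph{Gaussian bottlenecks.}
The frontier is known for jointly Gaussian vectors and stationary Gaussian processes \citep{chechik2005,dikshtein2022}. The Gaussian case of Corollary~\ref{cor:logconcave} can be read from the vector formula. These formulas do not apply to Theorem~\ref{thm:gp}, where neither the data nor the posterior is Gaussian. \citet{young2026} bounds the error of particular neural summaries for Gaussian process inference, whereas our converses range over all summaries.

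For a general prior in Gaussian noise, the strong entropy power inequality of \citet{courtade2018} implies
\[
R\ge h(\theta)-\frac d2\log\big(2\pi e(e^{2\Delta/d}-1)\big).
\]
This is exact for isotropic Gaussian priors, but gives nothing for discrete or other singular priors. Theorem~\ref{thm:spectral} involves neither the ambient dimension nor a prior density.

\paragraph{Origins of the tools.}
Recovering a marginal density from two conditional densities is the identity behind the method of \citet{chib1995}, and weighting both sides by a common function is bridge sampling \citep{meng1996}. Lemma~\ref{lem:estimator} uses these ideas with a weight chosen so that the rate controls the variance and the distortion controls the bias. Averaging independent runs of a low-bias procedure to contradict an estimation bound appears in private mean estimation \citep{kamath2023}; see also \citet{derumigny2023} on bias--variance lower bounds. Inequality~\eqref{eq:draws} is the standard redundancy argument of \citet{yang1999} with data and parameter exchanged. Approximation by finite exponential families follows \citet{barron1991}. The entropy form of the slicing problem is due to \citet{bobkov2011}, and its resolution to \citet{klartag2025}.

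\end{document}
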